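# How Long May Speculation Go Unchecked? A Sharp Step-Size Threshold for FedSU on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedSU saves communication in federated learning by moving each parameter along a stale slope and checking the accumulated prediction error only occasionally. Each passed check lengthens the next no-checking period by one round. We ask how fast this period may grow. We consider exact gradients, one constant-size step per round, full participation, and any nondecreasing schedule of periods that starts at one round and at most doubles per check. Let $t(w)$ be the age of a speculation when it completes its first period of length at least $w$, and let $K=\sum_{i\ge0}4^i/t(2^i)$. We prove that the largest step size that is safe on all $L$-smooth strongly convex losses, in all dimensions, is $\Theta(1/(LK))$. The constants depend only on the parameters of FedSU's two tests, and the entry threshold is assumed to be at most $1/2$. The positive half also covers convex losses. For FedSU's own rule with periods capped at $W$, the threshold is $\Theta(1/(L\log W))$. Without a cap, every constant step size fails on some high-dimensional strongly convex loss. Slowing the growth of the periods by a factor $\log^p n$ at the $n$-th check restores a constant step size exactly when $p>1$.**

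## I. Introduction

FedSU, proposed by Yu et al. [1], exploits the observation that many parameters in federated learning move almost linearly for long stretches. Such a parameter is updated with its last synchronized slope, while the clients accumulate the prediction error locally. Aggregating that error costs as much as synchronizing the parameter, so FedSU does it rarely: the $n$-th check of a speculation comes $n$ rounds after the previous one. A speculation of $\ell$ rounds then costs about $\sqrt{2\ell}$ checks.

Between two checks, a parameter can move uphill unnoticed. Each parameter has its own timer, so at any moment many may be doing so while the others descend. How quickly can the checks be thinned out before this defeats training?

We answer this question up to constant factors for smooth convex losses and exact gradients. A single series $K$, computed from the checking schedule, determines the answer.

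- If $\eta LK$ is below a constant, speculation is stable on every $L$-smooth convex loss with a minimizer, whatever rule starts it. On strongly convex losses, the cumulative loss has the same worst-case order as that of gradient descent with step size $\eta$ (Theorem 1).
- If $\eta LK$ is above a constant, FedSU fails to converge on some $L$-smooth strongly convex loss of sufficiently high dimension. This holds from an ordinary cold start and with FedSU's own oscillation test, for any entry threshold up to $1/2$ (Theorem 2).

FedSU's additive rule lies on the boundary, since every doubling of the period adds a constant to $K$. Periods of up to $W$ rounds therefore cost only a factor $\log W$ in the step size, and this factor cannot be removed.

## II. Background

### A. Speculative Updating Basics

Let $F$ be the average of the client losses and $g_k=\nabla F(x_k)$. The model evolves as
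$$x_{k+1}=x_k-\eta v_k .$$
As in the analysis of [1], a round consists of one gradient step. All clients participate and use exact gradients, so every aggregated quantity depends only on $F$. Each parameter follows the rules below separately, and we omit its index.

**Regular rounds.** In a regular round, $v_k=g_k$. Round 0 is regular. After a regular round $k_0$, an *entry rule* either keeps the next round regular or starts a speculation.

**Speculative rounds.** During a speculation, $v_k=g_{k_0}$. Its rounds are grouped into *windows* (no-checking periods) of lengths $w_1,w_2,\dots$. At the last round $k$ of each window, the check passes if
$$\Big|\sum_{r=k_0}^{k}(g_r-g_{k_0})\Big|<T_{\mathcal S}\,|g_{k_0}|. \tag{1}$$
A pass opens the next window. After a failure the next round is regular, and past updates are not undone. FedSU uses $w_n=n$.

**FedSU's entry rule.** Put $A_0=B_0=0$ and, for $k\ge1$,
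$$A_k=\theta A_{k-1}+(1-\theta)(v_k-v_{k-1}),\qquad B_k=\theta B_{k-1}+(1-\theta)|v_k-v_{k-1}|.$$
Speculation starts after a regular round $k$ if $|A_k|<T_{\mathcal R}B_k$. This is the second-order oscillation ratio test. Throughout, $\theta\in(0,1)$, $T_{\mathcal R}\in(0,1/2]$ and $T_{\mathcal S}>0$ are fixed. The defaults in [1] are $T_{\mathcal R}=0.01$ and $T_{\mathcal S}=1$.

### B. Prior Arts and Their Limitations

The convergence bound in [1] does not involve the schedule. Its proof applies (1) in every round, although the algorithm verifies (1) only at checks. At a constant step size, that bound also retains an additive term proportional to a squared gradient bound, so it does not decide exact convergence. Per-parameter periods appear earlier in APF [2], where an unchecked parameter stays still.

Lazy aggregation methods such as LAG [3] and 3PC [4] reuse stale gradients while retaining the convergence order of gradient descent. However, they evaluate a trigger in every round. Coherent coordinate descent [5] retains stale partial derivatives and refreshes a few in each step.

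For unbounded deterministic delays, asynchronous coordinate descent uses step sizes that shrink with the delay [6], in inverse proportion to the delay bound in [7]. In FedSU, staleness is unbounded even when windows are capped at $W$. Counting only $W$ as the delay would still suggest a step of order $1/(LW)$. DEGAS [8] avoids delay-dependent parameters, but it overwrites a block rather than moving it repeatedly along a stale slope.

Our proofs build on two established ideas. Summing convexity inequalities between time-shifted iterates underlies Zames–Falb multipliers [9] and their use in optimization [10]. Building cycles by convex interpolation [11] is the approach of Goujaud, Taylor and Dieuleveut for the heavy-ball method [12], and Kharitenko and Scherer give a related high-dimensional construction for feedback systems [13]. The cycles in [12], [13] are driven by linear update rules. Here the rule is nonlinear, and the counterexample must combine many time scales.

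**Objective.** We determine how the safe step size depends on the whole checking schedule. To our knowledge, the literature gives neither a matching pair of bounds nor a logarithmic dependence on the no-checking period.

## III. Motivation

### A. What One Unchecked Window Can Hide

The following calculation is only a guide to the proofs. Suppose a parameter has descended with slope $v$ for $t$ rounds, lowering the loss by about $\eta v^2t$. In its next window, of length $w$, its partial derivative makes an opposing excursion of height 1. This raises the loss by about $\eta vw$. The net increase is largest for $v\approx w/t$, where it is about $\eta w^2/t$.

On an $L$-smooth convex function, a unit change of the gradient requires a gap of order $1/L$ between the function and its tangent plane. One time scale should therefore sustain itself only when $\eta Lw^2/t\gtrsim1$. For FedSU, $w^2/t$ is bounded, which suggests that a small constant step size is safe.

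### B. Insight and Challenges

That suggestion is wrong. Convexity imposes one inequality for each time lag, and a smooth excursion of width $w$ mainly strains the inequalities at lags near $w$. Excursions at different dyadic widths can thus share one budget, while the increases they cause add up. This produces the series $K$.

There are two challenges. For convergence, we must control gradients that are certified only through window sums and that other parameters can disturb. For failure, we must fit all the scales into one convex function and make FedSU's tests fire at the intended rounds.

## IV. Solution

### A. The Critical Step Size

**Assumption 1. (Loss)** *$F:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$.*

**Assumption 2. (Schedule)** *The $w_n$ are integers with $w_1=1$ and $w_n\le w_{n+1}\le2w_n$.*

Write $F^*=F(x^*)$ and $\Delta=F(x_0)-F^*$. Put $w_0=1$ and define
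$$t_n=\sum_{m=0}^n w_m,\qquad t(w)=\min\{t_n:n\ge1,\ w_n\ge w\},\qquad K=\sum_{i\ge0}\frac{4^i}{t(2^i)} .$$
If no window reaches length $w$, then $t(w)=\infty$. Since $t(1)=2$, we have $K\in[1/2,\infty]$.

**Theorem 1. (Convergence)** *There are $c,C>0$, depending only on $T_{\mathcal S}$, with the following property. Under Assumptions 1 and 2, if $\eta LK\le c$, then for every entry rule and every $T\ge1$,*
$$F(x_T)-F^*\le2\Delta,\qquad \eta\sum_{k<T}\|v_k\|^2\le8\Delta, \tag{2}$$
$$\frac1T\sum_{k<T}\big(F(x_k)-F^*\big)\le C\sqrt{\frac{\Delta}{\eta T}}\ \max_{k<T}\|x_k-x^*\|. \tag{3}$$
*If $F$ is also $\mu$-strongly convex, then $x_k\to x^*$ and*
$$\sum_{k\ge0}\big(F(x_k)-F^*\big)\le \frac{C\Delta}{\eta\mu}. \tag{4}$$

By (2), the maximum in (3) stays bounded whenever $F$ has bounded sublevel sets. Gradient descent on $\mu x^2/2$ attains the order in (4).

**Theorem 2. (Non-convergence)** *There is $C'>0$, depending only on $\theta,T_{\mathcal R},T_{\mathcal S}$, with the following property. Under Assumption 2, if $\eta LK\ge C'$, then there are a dimension $d$, an $L$-smooth strongly convex $F$ on $\mathbb R^d$, and a point $x_0$ such that the iterates under FedSU's entry rule satisfy*
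$$\liminf_{k\to\infty}\big(F(x_k)-F^*\big)>0 .$$
*If $K=\infty$, this holds for every $\eta>0$.*

Call a step size *safe* if the iterates converge to the minimizer on every $L$-smooth strongly convex loss, in every dimension and from every $x_0$. Let $\eta^*$ be the infimum of the positive step sizes that are not safe. The two theorems give
$$\frac{c}{LK}\le\eta^*\le\frac{C'}{LK}. \tag{5}$$

### B. Convergence Analysis

Fix $T$. In this subsection, $\lesssim$ hides constants that depend only on $T_{\mathcal S}$.

A *phase* of a parameter is a regular round together with the speculation that follows it, if any, truncated at round $T-1$. Consider a phase $p$ with first round $k_0$, length $\ell$ and slope $v$. Let $I_0=\{k_0\}$ and let $I_1,I_2,\dots$ be its windows. All windows but the last have passed their checks. For this parameter, define
$$e_k=g_k-v,\quad E_k=\sum_{r=k_0}^ke_r,\quad b_n^2=\sum_{k\in I_n}\sum_{k'\in I_{n-1}}(g_k-g_{k'})^2,\quad \Omega_p=\sum_{n\ge1}\frac{b_n^2}{t_n}.$$
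Let $\Omega$ be the sum of $\Omega_p$ over all phases of all parameters, and let $\mathcal V=\sum_{k<T}\|v_k\|^2$. Inside inner products, $e_k=g_k-v_k$ is the full vector.

**Lemma 1.** *For every round $k$ of the phase,*
$$|E_k|\le5T_{\mathcal S}|v|+\sqrt{6(k-k_0)\Omega_p}. \tag{6}$$
*Consequently, if a scalar sequence $\varphi$ on the phase vanishes after its first $h$ rounds, then*
$$\Big|\sum_{k\in p}e_k\varphi_k\Big|\lesssim\big(|v|+\sqrt{h\Omega_p}\big)\big(\max|\varphi|+\operatorname{var}\varphi\big), \tag{7}$$
*where $\operatorname{var}$ denotes total variation on the phase.*

*Proof.* We have $E_{k_0}=0$. Let $k\in I_n$ with $n\ge1$, and let $\bar g$ be the mean of $g$ over $I_{n-1}$. The earlier checks give $|\bar g-v|\le2T_{\mathcal S}|v|/w_{n-1}$. By Cauchy–Schwarz,
$$\sum_{r\in I_n}|g_r-\bar g|\le\sqrt{w_n/w_{n-1}}\;b_n\le\sqrt2\,b_n .$$
The accumulated error at the end of $I_{n-1}$ is at most $T_{\mathcal S}|v|$ in absolute value. Hence $|E_k|\le5T_{\mathcal S}|v|+\sqrt2\,b_n$. Now use $b_n^2\le t_n\Omega_p$ and $t_n\le3t_{n-1}\le3(k-k_0)$ to obtain (6). Summation by parts gives (7). □

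**Lemma 2.** *If $(20T_{\mathcal S}+\frac12)\eta L\le\frac14$, then $|\sum_{k<T}\langle e_k,v_k\rangle|\lesssim\mathcal V+\Omega$ and*
$$F(x_T)-F^*+\tfrac14\eta\mathcal V\le\Delta+6\eta\Omega. \tag{8}$$

*Proof.* A phase ending at round $k_1$ contributes $vE_{k_1}$ to $\sum_k\langle e_k,v_k\rangle$. If $\ell\ge20T_{\mathcal S}$, then (6) gives
$$|vE_{k_1}|\le\tfrac14\ell v^2+\sqrt{6\ell v^2\Omega_p}.$$
If $\ell<20T_{\mathcal S}$, we instead use
$$|vE_{k_1}|\le\ell\sqrt{\ell v^2}\Big(\sum_{k_0\le k<k_1}(g_{k+1}-g_k)^2\Big)^{1/2}.$$
Smoothness gives $\sum_{k<T}\|g_{k+1}-g_k\|^2\le\eta^2L^2\mathcal V$. Summing over phases with Cauchy–Schwarz,
$$\Big|\sum_{k<T}\langle e_k,v_k\rangle\Big|\le\big(\tfrac14+20T_{\mathcal S}\eta L\big)\mathcal V+\sqrt{6\Omega\mathcal V}.$$
This proves the first claim. For (8), sum the inequality $F(x_{k+1})\le F(x_k)-\eta\langle g_k,v_k\rangle+\frac12\eta^2L\|v_k\|^2$ and use $\sqrt{6\Omega\mathcal V}\le\mathcal V/4+6\Omega$. □

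The next lemma uses convexity to obtain a bound that is linear in the lag. Smoothness alone would give a quadratic one. For $k<0$, set $x_k=x_0$, $g_k=g_0$ and $v_k=0$.

**Lemma 3.** *Under the condition of Lemma 2, for every $s\ge1$,*
$$S(s):=\sum_{0\le k<T}\|g_k-g_{k-s}\|^2\lesssim Ls\,(\Delta+\eta\mathcal V+\eta\Omega).$$

*Proof.* Put $\varphi_k=\frac1s\sum_{i=1}^sv_{k-i}$, so that $x_{k-s}-x_k=\eta s\varphi_k$. Every $L$-smooth convex function satisfies [11]
$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac1{2L}\|\nabla F(y)-\nabla F(x)\|^2 .$$
Apply this with $x=x_k$ and $y=x_{k-s}$, and sum over $k$. The function values telescope to at most $s\Delta$, so
$$\frac{S(s)}{2Ls}\le\Delta-\eta\sum_{k<T}\langle g_k,\varphi_k\rangle. \tag{9}$$
With $\chi=\varphi-v$, we have $\langle g,\varphi\rangle=\langle v,\varphi\rangle+\langle e,v\rangle+\langle e,\chi\rangle$. The sum of the first term is at most $\mathcal V$ in absolute value. Lemma 2 handles the second.

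For the third, fix a phase and put $h=\min\{s,\ell\}$. On this phase,
$$\chi_k=\frac1s\sum_{r=k-s}^{k_0-1}(v_r-v),$$
which vanishes after the first $h$ rounds. Its maximum and its variation are both at most
$$y:=|v|+\frac1s\sum_{r=k_0-s}^{k_0-1}|v_r|.$$
In each of those $h$ rounds, $y\le\Psi_k:=|v_k|+\frac1s\sum_{i=1}^{2s}|v_{k-i}|$. Thus (7) gives
$$\Big|\sum_{k\in p}e_k\chi_k\Big|\lesssim\big(|v|+\sqrt{\Omega_p}\big)\Big(\sum_{k\in p}\Psi_k^2\Big)^{1/2}.$$
By the triangle inequality in $\ell^2$, the sum of $\Psi_k^2$ over all parameters and rounds is at most $9\mathcal V$. Hence $|\sum_k\langle e_k,\chi_k\rangle|\lesssim\mathcal V+\Omega$. Substituting in (9) proves the lemma. □

*Proof of Theorem 1.* Since $K\ge1/2$, a small $c$ ensures the condition of Lemma 2.

For each parameter, a pair of rounds occurs at most once in $\Omega$. A pair in $b_n^2$ has lag $s<2w_n$. If $2^{i+1}\le s<2^{i+2}$, its weight $1/t_n$ is therefore at most $1/t(2^i)$, and the lags in this range sum to at most $6\cdot4^i$. Lag 1 has weight at most $1/t(1)$. Thus $\Omega\le7K\sup_sS(s)/s$.

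Lemma 3 and (8) now give, for some $C_1=C_1(T_{\mathcal S})$,
$$\eta\Omega\le C_1c\,(\Delta+\eta\mathcal V+\eta\Omega)\le C_1c\,(5\Delta+25\eta\Omega).$$
If $C_1c\le1/55$, then $\eta\Omega\le\Delta/6$, and (8) yields (2).

On a phase, the corresponding coordinate $\varphi_k$ of $x_k-x^*$ is affine in $k$. Its absolute value is at least half its maximum in at least $\ell/4$ rounds. Therefore
$$\max|\varphi|+\operatorname{var}\varphi\le12\Big(\frac1\ell\sum_{k\in p}\varphi_k^2\Big)^{1/2}.$$
Put $U=\sum_{k<T}\|x_k-x^*\|^2$. Convexity, (7) and Cauchy–Schwarz give
$$\sum_{k<T}\big(F(x_k)-F^*\big)\le\sum_{k<T}\langle v_k+e_k,x_k-x^*\rangle\lesssim\sqrt{(\mathcal V+\Omega)U}\lesssim\sqrt{\Delta U/\eta}.$$
This implies (3). Under strong convexity, $U\le\frac2\mu\sum_{k<T}(F(x_k)-F^*)$, which gives (4) and hence convergence. □

### C. A Matching Counterexample

We prescribe the histories of individual parameters, verify that FedSU produces them, and then fit a convex function to all their time shifts.

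Write $\kappa_i=4^i/t(2^i)$ and $K_I=\sum_{i\le I}\kappa_i$. Note that $\kappa_i\le2^i$ and $\kappa_{i+1}\le4\kappa_i$. Until the final step, take $\eta=1$ and fix $I$ with $t(2^I)<\infty$ and $K_I\ge K_0$. Here $K_0$ is a large constant depending on $\theta,T_{\mathcal R},T_{\mathcal S}$.

**Choice of scales.** Put $H=2^{I-5}$, $M=16H$ and $K'=K_{I-5}$. Then $4^{-6}K_I\le K'<2H$. Let $\tau$ be the power of two in $(K'/16,K'/8]$. It is large when $K_0$ is large, and $\tau<H/4$. The set $\mathcal I=\{i:2\tau\le2^i\le H\}$ satisfies
$$\tfrac34K'\le\sum_{i\in\mathcal I}\kappa_i\le16\tau. \tag{10}$$
We measure lags by $m(s)=\min\{s^2/\tau,\ |s|,\ M\}$, which is at least $1/\tau$ for integers $s\ne0$.

**Patterns.** A *pattern* is a pair of finitely supported sequences $V,G:\mathbb Z\to\mathbb R$ with $\sum_rV(r)=0$. They are the updates and gradients of one parameter, whose position is $X(r)=-\sum_{r'<r}V(r')$. Define
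$$Q(s)=\sum_rG(r)\big(X(r)-X(r+s)\big),\qquad R(k)=\sum_rG(r)V(r+k).$$
For $s\ge1$,
$$Q(s)=\sum_{k=0}^{s-1}R(k),\qquad Q(-s)=-\sum_{k=1}^sR(-k). \tag{11}$$
For a finitely supported $f$ with difference sequence $f'$, we use the elementary bound
$$D_f(s):=\sum_r\big(f(r+s)-f(r)\big)^2\le\min\big\{s^2\|f'\|_2^2,\ 2|s|\,\|f\|_\infty\|f'\|_1,\ 4\|f\|_2^2\big\}. \tag{12}$$

**Climbing patterns.** Let $\varepsilon=10^{-5}$. For each $i\in\mathcal I$, put
$$h=2^{i-1},\quad t=t(2^i),\quad q=\lceil H/t\rceil,\quad \ell=20qt,\quad v=\frac{\varepsilon h}{t\sqrt q}.$$
Let $V$ be odd and piecewise linear, with nodes $(0,0),(\tau,v),(\ell,v),(\ell+\tau,0)$ on the positive axis, and zero beyond. Let $G=V+\Pi$, where
$$\Pi(r)=\frac1{\sqrt q}\sum_{j=0}^{q-1}\Big(1-\frac{|r+\tau-1+jt+h|}{h}\Big)_+ .$$
The intended run has $q$ consecutive phases of length $t$ and slope $-v$, ending at round $-\tau$. Each hides one pulse of $\Pi$ in its last $2^i$ rounds. The pulses are disjoint and lie in $[-3H,-\tau]$.

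Put $\Lambda=v\|\Pi\|_1=\varepsilon\kappa_i/4$ and $\Gamma=\|V\|_2^2$. Then $v^2\ell=20\varepsilon\Lambda$, $\|V\|_1=2v\ell$ and $\Gamma\le40\varepsilon\Lambda$. By (10), the total $Z=\sum_{i\in\mathcal I}(\Lambda_i-\Gamma_i)$ satisfies
$$\frac{3\varepsilon}{32}K'\le\frac12\sum_i\Lambda_i\le Z\le\tau. \tag{13}$$

**The rebound pattern.** One further pattern gives back the loss that the climbing patterns build up. Let $G^+$ be piecewise linear with nodes
$$(-M-\tau,0),\quad(-M,u),\quad(\tau,u),\quad(2\tau,0),$$
and zero elsewhere. Let $V^+=G^+\mathbf 1_{r\ge0}$ and $R^+(k)=\sum_rG^+(r)V^+(r+k)$. Choose $u>0$ so that
$$R^+(0)+R^+(-1)=2Z .$$
Both terms lie in $[u^2\tau,2u^2\tau]$, so $Z/2\le u^2\tau\le Z$ and $u\le1$.

Put $\sigma=\|V^+\|_1\le2u\tau$ and $V^-=-(\sigma/N)\mathbf 1_{[-N,0)}$. The pattern is
$$V=V^++V^-,\qquad G=G^++V^- .$$
The integer $N$ is chosen after all the preceding quantities, and $o_N(1)$ denotes a term that tends to zero as $N\to\infty$, uniformly in $s$. The intended run has one speculation, whose phase has length $t(2M)$ and ends at round $-1$.

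**Lemma 4.** *Let $\mathbf Q(s)$ and $\mathbf D(s)$ be the sums of $Q(s)$ and $D_G(s)$ over all these patterns. There is an absolute constant $C_2$ such that, for large $N$ and every integer $s\ne0$,*
$$\mathbf Q(s)\ge\frac{Z}{100}\,m(s),\qquad\mathbf D(s)\le C_2\,m(s).$$

*Proof.* *Climbing patterns, $1\le s\le M$.* The sequence $X$ is $v$-Lipschitz, takes values in $[0,v\ell]$, and has $X(0)=v\ell$. Since $\ell\ge M+3H$, we have $X(r)-X(r-s)=vs$ on the support of $\Pi$. So $\Pi$ contributes exactly $\Lambda s$ to $Q(-s)$, and at least $-\Lambda s$ to $Q(s)$.

The part $V$ of $G$ contributes $\Gamma-D_V(k)/2$ to $R(k)$. By (12),
$$D_V(k)\le\min\{4v^2k^2/\tau,\ 8v^2|k|,\ 4\Gamma\}\le160\varepsilon\Lambda\min\{|k|/\tau,1\}. \tag{14}$$
Summing over $i$ and using (11) and (13),
$$Q_{\rm climb}(-s)\ge Zs,\qquad Q_{\rm climb}(s)\ge-Zs-160\varepsilon Z\,m(s). \tag{15}$$

*Rebound pattern, $1\le s\le M$.* Here $|R(k)-R^+(k)|\le(\sigma/N)(\|G^+\|_1+2\sigma)$. For $k\le M$,
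$$R^+(k)-R^+(k-1)=\frac u\tau\sum_{r=\tau+k}^{2\tau+k-1}V^+(r).$$
This increment is nonnegative, and it is at least $u^2/8$ when $-\tau\le k\le\tau/2$. By the choice of $u$, for $1\le k\le M$,
$$\min\{R^+(k-1)-Z,\ Z-R^+(-k)\}\ge\frac{u^2}{16}\min\{k,\tau\}.$$
Also $\sum_{k=1}^s\min\{k,\tau\}\ge\tau m(s)/2$. Together with (11) and (15), this gives
$$\mathbf Q(\pm s)\ge\Big(\frac1{64}-160\varepsilon\Big)Z\,m(s)-o_N(1)\ge\frac Z{100}m(s).$$

*Lags $|s|\ge M$.* In a climbing pattern, $X(r)\ge v(\ell-3H)$ on the support of $\Pi$. For every $r'$, we also have $X(r')\le v\ell-v(\min\{|r'|,\ell\}-\tau)$. Hence, on that support,
$$X(r)-X(r+s)\ge v\big(\min\{|s|,\ell\}-7H\big)\ge\tfrac v2\min\{|s|,\ell\}.$$
The contribution of $V$ to $Q(s)$ is at most $\|V\|_1v\min\{|s|,\ell\}=40\varepsilon\Lambda\min\{|s|,\ell\}$ in absolute value. Therefore $Q_{\rm climb}(s)\ge ZM/4$.

In the rebound pattern, $0\le X\le\sigma$. The parts $V^-$ and $V^+$ of $G$ each contribute at least $-\sigma^2$. On the support of the remaining part $G^+\mathbf 1_{r<0}$, we have $X\ge\sigma-o_N(1)$. Thus $Q(s)\ge-2\sigma^2-o_N(1)\ge-9Z\tau$. Since $M>64\tau$, we obtain $\mathbf Q(s)\ge ZM/100$.

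*The bound on $\mathbf D$.* By (12), $D_\Pi(s)\le\min\{2s^2/h,4h\}$. The widths $h$ are distinct powers of two in $[\tau,H/2]$, so
$$\sum_h\min\{s^2/h,\ h\}\le\min\{2s^2/\tau,\ 4|s|,\ H\}\le4m(s).$$
This is where the scales share one budget: the bound does not grow with their number.

By (13), $\sum_iv_i^2\le1$ and $\sum_i\Gamma_i\le M$, so (14) gives $\sum_iD_{V_i}(s)\le8m(s)$. By (12), $D_{G^+}(s)\le8u^2m(s)$ and $D_{V^-}(s)=o_N(1)$. Finally, use $D_{f+g}\le2D_f+2D_g$. □

**Lemma 5.** *Each pattern can be modified in two rounds so that the following holds for all large $P$. A parameter that receives zero gradients for at least one round, and then copies of $G$ repeated with period $P$, applies exactly the corresponding copies of $V$ under FedSU. The modified patterns satisfy, for every $s\neq0$,*
$$\mathbf Q(s)\ge\frac Z{200}m(s),\qquad\mathbf D(s)\le(2C_2+1)\,m(s). \tag{16}$$

*Proof.* *The unmodified updates never trigger entry.* The nonzero differences of $V$ form three *bursts*, each of one sign, separated by at least $\tau$ zero differences. In a climbing pattern they are three ramps with step $v/\tau$. In the rebound pattern they are two jumps and a ramp with step $u/\tau$.

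At the start of a burst, the part of $B$ inherited from earlier rounds is a small fraction of the new term. For a second or third burst, this fraction is $O_\theta(\tau\theta^\tau)+o_N(1)$. For a first burst, it tends to zero as $P\to\infty$. The inherited fraction cannot increase before the next burst. Hence $|A|\ge B/2$ throughout, and the entry test does not fire.

*Triggering entry.* Let $r_0$ be the first round of the first intended phase. It lies between the first two bursts, at least $\tau+2$ rounds after the first. Let $A^\circ$ be the contribution of the first burst to $A$ at round $r_0-2$. Add
$$\delta=\frac{\theta^2A^\circ}{(1-\theta)^2}$$
to both $V$ and $G$ at round $r_0-1$. Subtract $\delta$ from both at one round in the middle of the last ramp, which preserves $\sum_rV(r)=0$. We have $|\delta|=O_\theta(\theta^\tau v/\tau)$ in a climbing pattern and $\delta=o_N(1)$ in the rebound pattern. So the signs within bursts and the estimates of the previous paragraph are unaffected.

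At round $r_0-1$, the new difference has the sign of $A^\circ$, and the test still does not fire. At round $r_0$, the current copy of the pattern contributes $\theta^2A^\circ-(1-\theta)^2\delta=0$ to $A$. For large $P$, it follows that $|A|<T_{\mathcal R}B$. The ratio $|A|/B$ then stays constant until the second burst, so every regular round before that burst starts a speculation.

*The checks.* In each intended phase, the slope is nonzero and $G=V$ before the last window. All earlier checks therefore pass. In a climbing pattern, the last check sees the error $h/\sqrt q=tv/\varepsilon\ge T_{\mathcal S}v$ and fails. In the rebound pattern, it sees an error of at least $uM\ge T_{\mathcal S}\sigma/N$ and fails. The round after the final intended phase is the first round of the second burst. All remaining rounds are regular, and in them $G=V$.

*Effect on the estimates.* The modification changes $X$ by at most $|\delta|$. It therefore changes $Q(s)$ by at most $|\delta|(2\max X+2|\delta|+\|G\|_1)$. Summed over the patterns, this is $O_\theta(\theta^\tau Z)+o_N(1)$. The new $D_G(s)$ is at most twice the old one plus $16\delta^2$. Since $m(s)\ge1/\tau$, (16) follows for large $\tau$ and $N$. □

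We use the following extension theorem of Azagra, Le Gruyer and Mudarra [14]; the finite case is in [11]. Suppose a family of triples $(y_k,f_k,\hat g_k)$, with points and gradients in a Hilbert space, satisfies
$$f_{k'}-f_k-\langle\hat g_k,y_{k'}-y_k\rangle\ge\frac1{2L'}\|\hat g_k-\hat g_{k'}\|^2\quad\text{for all }k,k'. \tag{17}$$
Then some convex function with $L'$-Lipschitz gradient has value $f_k$ and gradient $\hat g_k$ at $y_k$ for every $k$.

*Proof of Theorem 2.* Put $a=400(2C_2+1)/Z$. By (13), $a\le C_3/K_I$ for an absolute constant $C_3$. By (16),
$$\mathbf Q(s)>\mathbf D(s)/a\qquad(s\ne0). \tag{18}$$

**A periodic orbit.** Let $[-J,J]$ contain the supports of all the modified sequences $V,G,X$. Take $P>4J$ large enough for Lemma 5. For each pattern and each $j\in\{1,\dots,P\}$, create a parameter that starts at zero and whose gradient in round $k$ is
$$\sum_{n\ge0}G(k-J-j-nP).$$
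Let $x_k$ and $g_k$ be the resulting position and gradient vectors. They are $P$-periodic for $k\ge P$, and $\|g_k\|$ is then a positive constant. If $k,k'\ge P$ and $k'-k\equiv s\pmod P$ with $|s|\le P/2$, summing over the shifts gives
$$\langle g_k,x_k-x_{k'}\rangle=\mathbf Q(s),\qquad\|g_k-g_{k'}\|^2=\mathbf D(s).$$
There are finitely many such $s$. So (18) provides a $\gamma>0$ with
$$\langle g_k,x_k-x_{k'}\rangle\ge\tfrac1a\|g_k-g_{k'}\|^2+\gamma\|x_k-x_{k'}\|^2\qquad(k,k'\ge P). \tag{19}$$

**Reaching the orbit from a cold start.** Put $\lambda=\min\{a,1\}/4$, and decrease $\gamma$ so that $\gamma\le\lambda/8$. Add one parameter with position $z_k=z_0(1-\lambda)^k$ and gradient $\lambda z_k$. Its update differences all have one sign, so it never speculates and does follow this trajectory. Set
$$y_k=(x_k,z_k),\qquad\hat g_k=(g_k,\lambda z_k),\qquad f_k=\lambda z_k^2/2 .$$
We claim that, for large $z_0$ and all $k,k'\ge0$,
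$$f_{k'}-f_k-\langle\hat g_k,y_{k'}-y_k\rangle\ge\tfrac1a\|\hat g_k-\hat g_{k'}\|^2+\gamma\|y_k-y_{k'}\|^2. \tag{20}$$
The new parameter contributes a surplus of at least $\frac\lambda8(z_k-z_{k'})^2$ to this inequality. For $k,k'\ge P$, the claim thus follows from (19). For any other pair with $k\ne k'$, we have $|z_k-z_{k'}|\ge z_0\lambda(1-\lambda)^P$. The terms involving $x$ and $g$ take finitely many values, none depending on $z_0$. A large $z_0$ therefore proves (20).

**Fitting the loss.** Let $\mu=\min\{\gamma,a/4\}$. By (20) and the inequality $\|\xi-\mu\zeta\|^2\le\frac32\|\xi\|^2+3\mu^2\|\zeta\|^2$, the triples
$$\big(y_k,\ f_k-\tfrac\mu2\|y_k\|^2,\ \hat g_k-\mu y_k\big)$$
satisfy (17) with $L'=a-\mu$. Extend them and add $\frac\mu2\|y\|^2$. The result is an $a$-smooth, $\mu$-strongly convex $F$ with $\nabla F(y_k)=\hat g_k$.

By Lemma 5 and induction, FedSU on $F$ started at $y_0$ produces exactly the points $y_k$. For $k\ge P$,
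$$F(y_k)-F^*\ge\frac{\|g_k\|^2}{2a},$$
and the right side is a positive constant.

**General step sizes.** Both tests are invariant under scaling of the loss. So the run with step size $\eta$ on $F/\eta$ has the same iterates, and $F/\eta$ is $L$-smooth once $\eta L\ge C_3/K_I$. If $K=\infty$, take $I$ large enough. If $2K_0<K<\infty$, take $I$ with $t(2^I)<\infty$ and $K_I\ge K/2$, and require $C'\ge2C_3$.

If $K\le2K_0$, require $C'\ge10K_0$, so that $\eta L\ge5$. Take $F(x)=5x^2/(2\eta)$ and $x_0=1$. Regular rounds give $x_k=(-4)^k$. Each update difference is four times the previous one in absolute value, so $|A_k|\ge B_k/2$. Speculation never starts, and the iterates diverge. □

## V. Evaluation of Checking Schedules

We now apply (5) to specific schedules. This evaluation is analytical, and we report no experiments. In Table I, $W\ge2$ and $p\ge0$, and constants in the last two rows may depend on $p$.

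TABLE I: Critical step sizes, up to constant factors.

| Schedule $w_n$ | $t(w)$ for reachable $w\ge2$ | $K$ | $\eta^*$ |
|---|---|---|---|
| $\min\{2^{n-1},W\}$ | $w$ | $W$ | $1/(LW)$ |
| $\min\{n,W\}$ (capped FedSU) | $w^2$ | $\log W$ | $1/(L\log W)$ |
| $n$ (FedSU) | $w^2$ | $\infty$ | $0$ |
| $\lceil n/(1+\ln n)^p\rceil$, $p\le1$ | $w^2\log^pw$ | $\infty$ | $0$ |
| $\lceil n/(1+\ln n)^p\rceil$, $p>1$ | $w^2\log^pw$ | $1$ | $1/L$ |

**Finite horizons.** The first $T\ge2$ rounds of uncapped FedSU coincide with those of the schedule capped at $T$. Hence (2) and (3) hold up to round $T$ with a step size of order $1/(L\log T)$.

**The number of checks.** The last row of Table I is safe and uses $O(\sqrt{\ell\log^p\ell})$ checks in a speculation of $\ell$ rounds, for any $p>1$. The exponent cannot be lowered to 1.

**Corollary 1.** *If a schedule satisfies Assumption 2 and uses $O(\sqrt{\ell\log\ell})$ checks in a speculation of $\ell$ rounds, then no constant step size is safe.*

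*Proof.* The hypothesis says that $n^2=O(t_n\log t_n)$, so the windows are unbounded. Let $n$ be the first index with $w_n\ge w\geq 2$. All windows up to $n$ are shorter than $2w$, so $t(w)=t_n\le3wn$. Hence $t(w)/\log t(w)=O(w^2)$, and so $t(w)=O(w^2\log w)$. The $i$-th term of $K$ is then at least a constant times $1/i$. Thus $K=\infty$, and Theorem 2 applies. □

**Limitations.** The counterexamples may have very large dimension and condition number. We do not determine the threshold when either is fixed. We have not optimized the constants, and we do not claim that the rate in (3) is optimal. Theorem 1 does not cover gradient noise, multiple local steps, partial participation or non-convex losses.

## VI. Conclusion

With exact gradients and nondecreasing, at most doubling schedules, the worst-case safe step size of speculative updating on smooth strongly convex losses is $\Theta(1/(LK))$. Each dyadic window length $w$ contributes $w^2/t(w)$ to $K$, and the contributions add because different parameters can exploit different time scales at once. FedSU's additive rule misses a constant safe step size by a logarithmic factor. Capping the no-checking period, or slowing its growth by slightly more than a logarithm, restores one.
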